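\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\def\R{\mathbb{R}}
\def\v{\varepsilon}
\def\M{\mathcal{M}}
\def\B{\mathcal{B}}
\def\un{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]

\begin{document}

\title{Optimal estimation of a contaminated regression model\\ from the symmetry of its error alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear regression on $d$ covariates whose responses are replaced, with unknown probability, by draws from a known distribution. The regression error is only assumed to have a symmetric marginal law. It may depend on the covariates in any way, and no instrument is available. We prove that, for generic dependence, the parameters are identified and are estimated at the rate $n^{-1/2}$ by the residual symmetry estimator of Vandekerkhove. Under an analyticity condition, this estimator attains the local minimax rate wherever its contrast identifies the parameter, however singular the model may be. The classical case of independent errors turns out to be singular. There the Borsuk--Ulam theorem gives the local minimax lower bound $n^{-1/(4d+2)}$ for the slope, for every design with enough moments. This rate is exact for generic designs, and we prove the corresponding limit theorem. For $d=1$ the rate is $n^{-1/6}$ and the limit is the cube root of a Gaussian variable, which disproves the rate $o_{a.s.}(n^{-1/4+\gamma})$ previously stated for this estimator.
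\end{abstract}

\section{Introduction}

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\R^d\times\R$ which depends on a hidden Bernoulli label $U$, of parameter $p\in(0,1)$, through
\begin{equation}\label{model}
\left\{\begin{array}{ll}
Y=\v^{[0]}, & \mbox{if } U=0,\\
Y=\alpha+\beta^TX+\v, & \mbox{if } U=1.
\end{array}\right.
\end{equation}
Here $U$, $\v^{[0]}$ and the pair $(X,\v)$ are independent. The contaminating variable $\v^{[0]}$ has a known probability density function (pdf) $f_0$ and cumulative distribution function (cdf) $F_0$. The error $\v$ has an unknown even pdf $f$, with cdf $F$. {\it The model places no other restriction on the joint law of $(X,\v)$.} We write $\theta=(\alpha,\beta)$ and $\vartheta=(p,\theta)$.

Vandekerkhove \cite{V11} introduced model (\ref{model}), with $d=1$ and $\v$ independent of $X$, as a semiparametric version of the ChIP-chip model of \cite{MM08}. Following the treatment of univariate contamination in \cite{BDV06,BV10}, he proposed to choose $\vartheta$ so that the residuals, once the known component is subtracted, look as symmetric as possible. He stated the rate $o_{a.s.}(n^{-1/4+\gamma})$, for all $\gamma>0$, and left the limit law open. Bordes, Kojadinovic and Vandekerkhove \cite{BKV13} then obtained a root-$n$ estimator from conditional moments, with no symmetry assumption. Their method relies on the independence of errors and covariates, as does the work on more general mixtures of regressions in \cite{HY12,KL18,MWXY18}. In \cite{BNV17,WHV20} independence is replaced by symmetry conditionally on $X$. All these assumptions exclude an error correlated with $X$, which is what measurement error or an omitted variable produces. For uncontaminated regressions, higher moments \cite{L97} and symmetry \cite{NBP20} have been used in place of instruments, but together with independence restrictions on latent variables.

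Our starting point is that the contrast of \cite{V11} vanishes at the true parameter whatever the dependence between $\v$ and $X$. We determine how much information symmetry alone provides, and show that this contrast extracts it at the best possible rate.
\begin{enumerate}[i)]
\item For generic dependence between $\v$ and $X$, the parameter is identified and the estimator is asymptotically normal at the rate $n^{-1/2}$ (Lemma \ref{generic} and Theorem \ref{main1}).
\item At every analytic law where the contrast has a single zero, each part of $\vartheta$ has a local minimax rate $n^{-1/(2\rho)}$ with $\rho$ rational, and the estimator attains it (Theorem \ref{main1}).
\item Independent errors, symmetric measurement errors and symmetric omitted variables are all singular cases. The rate for $\beta$ is $n^{-1/(2r)}$, where $r$ is an explicit index of asymmetry of the design. One always has $r\geq 2d+1$, with equality for generic designs, for which we prove a limit theorem. The proportion $p$ is still estimated at the rate $n^{-1/2}$ (Theorem \ref{main2}).
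\end{enumerate}
It follows that Theorem 3.1 i) of \cite{V11} is false (we refer to the arXiv version throughout). Our lower bounds are statements about model (\ref{model}). They do not conflict with \cite{BKV13}, where independence is known to the statistician. We obtain exact rates, but not optimal constants.

Slow rates and roots of Gaussian variables are familiar in parametric models with singular information \cite{RCBR00}. In finite mixtures, rates are governed by moment equations \cite{HK18,HN19}. The comparison of a Hellinger modulus with the modulus of an estimating criterion goes back to \cite{DL91}; see \cite{YW26} for a recent version. The use of ideals of analytic functions in singular models is borrowed from \cite{W09}.

Section 2 describes the estimator. Section 3 contains the identifiability results and the two theorems, and Section 4 treats examples. The more technical proofs are gathered in Section 5.

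\section{Estimating method}

As in \cite{V11}, we write $\theta\odot x=\alpha+\beta^Tx$. Let $\M(\vartheta)$ be the set of laws of $(X,Y)$ allowed by (\ref{model}). These are the laws
$$P=(1-p)\,P_X\otimes F_0+p\,P_1,$$
where $P_1$ has first marginal $P_X$, and $Y-\theta\odot X$ has an even pdf under $P_1$. The parameter space $\Theta$ is a compact subset of $(0,1)\times\R^{1+d}$.

We fix an interior point $\vartheta_*$ of $\Theta$ and a law $P_*\in\M(\vartheta_*)$. From now on $E$, $P_X$, $P_1$ and $f$ refer to $P_*$, and $f(\cdot|x)$ is the pdf of $\v$ given $X=x$. We write $\check g(y)=g(-y)$, and $\bar g$ for the Fourier transform of $g$. The letters $c$ and $C$ denote positive constants which may change from line to line.

Let $F_\theta$ be the cdf of the residual $Y-\theta\odot X$, and let $J_\theta(y)=EF_0(y+\theta\odot X)$. Define
\begin{eqnarray}
S_\theta(y)&=&J_\theta(y)+J_\theta(-y)-1,\nonumber\\
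H_\vartheta(y)&=&\frac1p\{F_\theta(y)+F_\theta(-y)-1\}-\frac{1-p}{p}S_\theta(y).\label{H}
\end{eqnarray}
Then $H_\vartheta'=f_\vartheta-\check f_\vartheta$, where
\begin{equation}\label{ftheta}
f_\vartheta(y)=\frac{p_*}{p}Ef(y+(\theta-\theta_*)\odot X\,|\,X)+\frac{p-p_*}{p}Ef_0(y+\theta\odot X).
\end{equation}
In particular $f_{\vartheta_*}=f$ and $H_{\vartheta_*}=0$. Given a probability $Q$ with a positive pdf $q$, the contrast is
$$D(\vartheta)=\|H_\vartheta\|_Q^2:=\int H_\vartheta^2\,dQ.$$
The function $H_\vartheta$ belongs to the space $\mathbb V$ of even, absolutely continuous functions $G$ which vanish at infinity and satisfy $\|G\|_V:=\int|G'|<\infty$. On this space $\|G\|_Q\leq\|G\|_\infty\leq\|G\|_V$.

Let $\hat F_{n,\theta}$ be the empirical cdf of the residuals $Y_i-\theta\odot X_i$. For a kernel $K$ and a bandwidth $b_n>0$, put
$$\tilde F_{n,\theta}(y)=\int\hat F_{n,\theta}(y-b_ns)K(s)ds,\qquad \hat J_{n,\theta}(y)=\frac1n\sum_{i=1}^nF_0(y+\theta\odot X_i).$$
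Substituting these for $F_\theta$ and $J_\theta$ in (\ref{H}) gives a function $H_{n,\vartheta}$. Let $Q_n$ be the empirical law of $n$ independent draws from $Q$, independent of the data. The estimator is any measurable choice of
\begin{equation}\label{estim}
\hat\vartheta_n\in\arg\min_{\vartheta\in\Theta}D_n(\vartheta),\qquad D_n(\vartheta)=\|H_{n,\vartheta}\|^2_{Q_n}.
\end{equation}
For $d=1$ this is exactly the estimator of \cite{V11}.\\

\noindent{\it Remark.} The gradient of $\vartheta\mapsto H_\vartheta$ at $\vartheta_*$ is (see Section \ref{expansions})
\begin{equation}\label{grad}
\dot H(y)=\Big(\frac{S_{\theta_*}(y)}{p_*},\ \ 2f(y),\ \ E\big[X\{f(y|X)+f(-y|X)\}\big]\Big).
\end{equation}
If $\v$ is independent of $X$, the last block equals $2f(y)E(X)$. The coordinates of $\dot H$ are then linearly dependent and the Hessian of $D$ is singular, contrary to Lemma 3.2 iii) of \cite{V11}. First-order information on the slope can only come from the dependence between $\v$ and $X$.

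\section{Identifiability and rates of convergence}

\subsection{Identifiability}

If $P_*\in\M(\vartheta)$ then $D(\vartheta)=0$, so it is enough to study the zeros of $D$. We first show that almost every small change in the dependence between $\v$ and $X$ identifies the slope.

Suppose that $X$ is integrable and not concentrated on an affine hyperplane. The map $w\mapsto E[w(X)(1,X)]$, defined on bounded functions, is then onto $\R^{1+d}$. We can therefore choose a bounded $w:\R^d\to\R^d$ with $Ew(X)=0$ and $E[w(X)X^T]=I_d$. Suppose also that $f(y|x)\geq c$ for $|y|\leq\tau$ and all $x$, where $\tau>0$. Let $\mathcal W$ be a space of dimension $d+3$ of smooth even functions with support in $[-\tau,\tau]$ and zero integral. For small $\chi\in\mathcal W^d$, the conditional pdf
\begin{equation}\label{perturb}
f(y|x)+w(x)^T\chi(y)
\end{equation}
defines a law in $\M(\vartheta_*)$ under which $X$ and $\v$ keep their marginal laws.

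\begin{lem}\label{generic}
In this setting, assume condition (R) of Section 3.2. For Lebesgue-almost every small $\chi$, the law defined by (\ref{perturb}) has the following properties.
\begin{enumerate}[i)]
\item Every zero of its contrast in $(0,1)\times\R^{1+d}$ satisfies $\beta=\beta_*$.
\item If $S_{\theta_*}$ and $f$ are linearly independent, then so are the coordinates of its gradient (\ref{grad}).
\end{enumerate}
\end{lem}

\noindent\textsc{Proof.} i) The perturbation adds $\sum_jT_{\vartheta,j}\chi_j$ to $H_\vartheta$, where the maps $T_{\vartheta,j}$ are linear. By (\ref{ftheta}), the Fourier transform of $(T_{\vartheta,j}\chi_j)'$ is a nonzero multiple of
$$\bar\chi_j(t)\,E[w_j(X)\sin(t(\theta-\theta_*)\odot X)].$$
The first factor is analytic, and the second has derivative $\beta_j-\beta_{*j}$ at $t=0$. So $T_{\vartheta,j}$ is injective on $\mathcal W$ when $\beta_j\neq\beta_{*j}$. In that case there are points $y_1,\dots,y_{d+3}$ such that $\chi_j\mapsto(T_{\vartheta,j}\chi_j(y_i))_i$ is invertible, and this remains true in a neighborhood of $\vartheta$.

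At a zero of the perturbed contrast in this neighborhood, $\chi_j$ is thus a locally Lipschitz function of $\vartheta$ and of $(\chi_k)_{k\neq j}$. These variables have total dimension $(d+2)+(d-1)(d+3)=\dim\mathcal W^d-1$, so the corresponding $\chi$ form a null set. Countably many such neighborhoods cover $\{\beta\neq\beta_*\}$.

ii) The perturbation adds $2\chi$ to the last block of (\ref{grad}). The Gram determinant of the coordinates in $L_2(Q)$ is a polynomial in $\chi$. Its part of degree $2d$ is the Gram determinant of $(S_{\theta_*}/p_*,2f,2\chi)$, which is not identically zero since $\dim\mathcal W\geq d+2$. \hfill$\square$\\

\noindent{\it Remark.} When $\beta=\beta_*$, the equation $H_\vartheta=0$ reads
$$p_*\{F(y+a)-F(y-a)\}=(p_*-p)S_\theta(y),\qquad a=\alpha-\alpha_*.$$
Fix $P_X$, $f_0$ and $\vartheta_*$ with $S_{\theta_*}\neq0$. A solution other than $\vartheta_*$ has $a\neq0$, and the equation then determines $f$ from $(p,a)$ by Fourier transform. Hence, if $f$ lies outside a two-parameter family and is not proportional to $S_{\theta_*}$, almost every law (\ref{perturb}) has a contrast with a single zero and a nonsingular Hessian.\\

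When $\v$ is independent of $X$, the slope has to be identified through the asymmetry of the design. We measure it as follows.

\begin{defi}
(Asymmetry index). For a random vector $\xi\in\R^d$, put $\mu_j(u)=E\{u^T(\xi-E\xi)\}^j$. The index $r(\xi)$ is the least odd integer $r\geq3$ such that $E|\xi|^r<\infty$ and the forms $\mu_3,\mu_5,\dots,\mu_r$ have no common zero on the unit sphere $\mathbb S^{d-1}$. It is infinite if there is no such integer.
\end{defi}

\begin{lem}\label{borsuk}
\begin{enumerate}[i)]
\item One always has $r(\xi)\geq2d+1$.
\item If $E|\xi|^{2d+1}<\infty$, equality holds unless the central moments of $\xi$ are a zero of a fixed nonzero polynomial.
\item If $r=r(\xi)<\infty$, then $|(\mu_3(\delta),\mu_5(\delta),\dots,\mu_r(\delta))|\geq c\min(1,|\delta|^r)$ for all $\delta\in\R^d$.
\item If $r(\xi)=2d+1$, then $(\mu_3,\mu_5,\dots,\mu_{2d+1})$ maps $\R^d$ onto $\R^d$.
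\end{enumerate}
\end{lem}

\noindent\textsc{Proof.} i) The Borsuk--Ulam theorem states that every continuous odd map $\mathbb S^k\to\R^k$ has a zero. For $r\leq2d-1$ the list $\mu_3,\dots,\mu_r$ contains at most $d-1$ odd functions, so they have a common zero on $\mathbb S^{d-1}$.

ii) The resultant of $d$ forms in $d$ variables is a nonzero polynomial in their coefficients which vanishes whenever they have a common nonzero root \cite[Chapter 3, Theorem 2.3]{CLO05}. Up to multinomial factors, the coefficients of $\mu_j$ are the central moments of order $j$.

iii) This follows from homogeneity and the compactness of the sphere.

iv) Given $v=(v_3,v_5,\dots,v_{2d+1})$, the odd map $(u,s)\mapsto(\mu_j(u)-s^jv_j)_j$ from $\mathbb S^d$ to $\R^d$ has a zero. At this zero $s\neq0$, because $r(\xi)=2d+1$. Then $u/s$ is a preimage of $v$. \hfill$\square$

\subsection{Assumptions and statistical complexity}

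Conditions (R) and (K) are assumed throughout. The others are used only where stated.\\

\noindent{\bf Regularity conditions (R).} We have $E|X|<\infty$. The pdf $f_0$ is positive and has a bounded derivative. The derivatives $f'(\cdot|x)$ exist and are bounded in $L_1$ and in $L_\infty$, uniformly in $x$.\\

\noindent{\bf Kernel and bandwidth conditions (K).} The kernel is an even pdf with a finite second moment, and $\sqrt n\,b_n^2\to0$.\\

\noindent{\bf Contrast condition (C).} The only zero of $D$ in $\Theta$ is $\vartheta_*$.\\

\noindent{\bf Analyticity conditions (A).} The design is bounded. The pdfs $f_0$ and $f(\cdot|x)$ extend holomorphically to a strip $|\Im z|<\tau$. There are positive even functions $\ell$ and $L$ with $\int L^2/\ell<\infty$ such that
$$|f(y+z|x)|+|f_0(y+z+\theta_*\odot x)|\leq L(y),$$
$$f(y+s|x)\geq\ell(y),\qquad f_0(y+\theta_*\odot x)\leq Cf(y|x),$$
for all $x$ in the support of $X$, real $y$, complex $|z|<\tau$ and real $|s|<\tau$.\\

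\noindent{\bf Linear dependence conditions (L$_r$),} for an odd integer $r\geq3$.
\begin{enumerate}[i)]
\item We have $X=\xi+\eta$ and $\v=e+\zeta$, where $\xi$, $e$ and $(\eta,\zeta)$ are independent, $(\eta,\zeta)$ has the same law as $-(\eta,\zeta)$, and $e$ has an even pdf $\varphi$.
\item We have $E|\xi|^{2r}<\infty$, and $\varphi$ has $r+1$ continuous integrable derivatives. For some $\tau>0$, $\int\varphi_+^2/\varphi_-<\infty$, where
$$\varphi_+(y)=\max_{1\leq j\leq r}\sup_{|s|\leq\tau}|\varphi^{(j)}(y+s)|,\qquad\varphi_-(y)=\inf_{|s|\leq\tau}\varphi(y+s)>0.$$
\end{enumerate}
Condition (L$_r$) i) covers independent errors ($\eta=0$, $\zeta=0$), symmetric measurement errors ($\zeta=-\beta_*^T\eta$), and a symmetric omitted variable acting linearly on $X$ and $Y$. Gaussian, logistic and Student pdfs $\varphi$ satisfy ii) for every $r$.

Conditions (A) and (L$_r$) describe the point $P_*$ at which the risk is studied. They are not imposed on the neighboring laws, and the estimator does not use them.

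Let $h^2(P,P')=1-\int\sqrt{dP\,dP'}$ be the squared Hellinger distance, and put
$$\B_n=\{(\vartheta,P):\ \vartheta\in\Theta,\ P\in\M(\vartheta),\ nh^2(P,P_*)\leq1\}.$$

\begin{defi}
(Local minimax rate). Let $t(\vartheta)$ be a subvector of $\vartheta$. A sequence $s_n$ is a lower rate for $t$ at $P_*$ if, for some $c>0$ and all large $n$,
$$\inf_{T_n}\ \sup_{(\vartheta,P)\in\B_n}P(|T_n-t(\vartheta)|\geq cs_n)\geq1/4,$$
where the infimum is over all estimators, possibly randomized. It is the local minimax rate, attained by $\hat\vartheta_n$, if in addition
$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{(\vartheta,P)\in\B_n}P(|t(\hat\vartheta_n)-t(\vartheta)|>Ms_n)=0.$$
\end{defi}

We obtain lower rates from Le Cam's two-point argument. If $nh^2(P,P_*)\leq1/8$, the laws of the two samples are at total variation distance at most $\sqrt{2n}\,h(P,P_*)\leq1/2$. When $P\in\M(\vartheta)$, every estimator therefore errs by at least $|t(\vartheta)-t(\vartheta_*)|/2$, with probability at least $1/4$, under one of the two laws. The next lemma constructs $P$.

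\begin{lem}\label{sym}
Suppose that the measure $P_{1,\vartheta}=\frac{p_*}{p}P_1+\frac{p-p_*}{p}P_X\otimes F_0$ is nonnegative. Then there is $P\in\M(\vartheta)$ such that $h(P,P_*)\leq h(f_\vartheta,\check f_\vartheta)$.
\end{lem}

\noindent\textsc{Proof.} Under the probability $P_{1,\vartheta}$, the residual $Y-\theta\odot X$ has pdf $f_\vartheta$. We may assume that $\kappa=\int(f_\vartheta\check f_\vartheta)^{1/2}$ is positive. Let $P_1'$ have density $\kappa^{-1}(\check f_\vartheta/f_\vartheta)^{1/2}$, evaluated at the residual, with respect to $P_{1,\vartheta}$. Under $P_1'$ the residual has the even pdf $(f_\vartheta\check f_\vartheta)^{1/2}/\kappa$. Reflection and the arithmetic--geometric mean inequality give
$$1-h^2(P_1',P_{1,\vartheta})=\kappa^{-1/2}\int\frac{f_\vartheta^{3/4}\check f_\vartheta^{1/4}+f_\vartheta^{1/4}\check f_\vartheta^{3/4}}{2}\geq\kappa^{1/2}\geq\kappa.$$
Consider the Markov kernel which, with probability $1-p$, replaces $Y$ by an independent draw from $F_0$. It sends $P_{1,\vartheta}$ to $P_*$, and $P_1'$ to a law $P\in\M(\vartheta)$. A Markov kernel does not increase $h$. \hfill$\square$\\

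Upper bounds and limit laws come from the following lemma, proved in Section \ref{empirical}.

\begin{lem}\label{tech}
Assume (C).
\begin{enumerate}[i)]
\item Suppose that, for $\vartheta$ near $\vartheta_*$,
\begin{equation}\label{norms}
\|H_\vartheta\|_V\leq C\|H_\vartheta\|_Q.
\end{equation}
Then $nD(\hat\vartheta_n)$ is bounded in probability, uniformly over $\B_n$. Moreover $nD(\vartheta)\leq C$ for all $(\vartheta,P)\in\B_n$.
\item Suppose that, as $\vartheta\to\vartheta_*$,
\begin{equation}\label{expansion}
\|H_\vartheta-\Gamma(\vartheta)^TB\|_V=o(|\Gamma(\vartheta)|),
\end{equation}
where $\Gamma:\Theta\to\R^k$ is continuous, $\Gamma(\vartheta_*)=0$, and $B\in\mathbb V^k$ has linearly independent coordinates. Then (\ref{norms}) holds, and $|\Gamma(\vartheta)|^2\leq CD(\vartheta)$ near $\vartheta_*$.
\item Suppose in addition that every small $v\in\R^k$ has a preimage under $\Gamma$ which tends to $\vartheta_*$ as $v\to0$. Then, under $P_*$, $\sqrt n\,\Gamma(\hat\vartheta_n)$ converges in law to a centered Gaussian vector with nonsingular covariance.
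\end{enumerate}
\end{lem}

\begin{thm}\label{main1}
Assume (C).
\begin{enumerate}[i)]
\item If the coordinates of $\dot H$ are linearly independent, then under $P_*$ the vector $\sqrt n(\hat\vartheta_n-\vartheta_*)$ converges in law to a centered Gaussian vector with nonsingular covariance.
\item Assume (A), with no condition on $\dot H$. Then, for $\vartheta$ near $\vartheta_*$,
\begin{equation}\label{equiv}
c\,D(\vartheta)\leq\inf_{P\in\M(\vartheta)}h^2(P,P_*)\leq C\,D(\vartheta).
\end{equation}
For every subvector $t$ there is a rational number $\rho\geq1$ such that $n^{-1/(2\rho)}$ is the local minimax rate for $t$ at $P_*$, and $\hat\vartheta_n$ attains it.
\end{enumerate}
\end{thm}

\begin{thm}\label{main2}
Assume (L$_r$).
\begin{enumerate}[i)]
\item If $r\leq r(\xi)$, then $n^{-1/(2r)}$ is a lower rate for $\beta$ at $P_*$. In particular, under (L$_{2d+1}$), the sequence $n^{-1/(4d+2)}$ is always a lower rate.
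\item Suppose that $r=r(\xi)$, that (C) holds, and that
\begin{equation}\label{indep}
S_{\theta_*}\notin\mathrm{span}(f,f'',\dots,f^{(r-1)}).
\end{equation}
Then $n^{-1/(2r)}$ is the local minimax rate for $\beta$, and $\hat\vartheta_n$ attains it. Under $P_*$, both $\hat p_n-p_*$ and $(\hat\theta_n-\theta_*)\odot E\xi$ are $O_P(n^{-1/2})$.
\item Suppose moreover that $r=2d+1$, and put $\hat\delta_n=\hat\beta_n-\beta_*$. Under $P_*$, the vector
$$\sqrt n\,\big(\hat p_n-p_*,\ (\hat\theta_n-\theta_*)\odot E\xi,\ \mu_3(\hat\delta_n),\ \mu_5(\hat\delta_n),\dots,\ \mu_{2d+1}(\hat\delta_n)\big)$$
converges in law to a centered Gaussian vector with nonsingular covariance. Hence $n^{1/(4d+2)}|\hat\delta_n|$ and its reciprocal are bounded in probability. For $d=1$, the variable $n^{1/6}\hat\delta_n$ converges in law to the real cube root of a nondegenerate centered Gaussian variable.
\end{enumerate}
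\end{thm}

\noindent{\it Comment.} Each additional covariate provides one more direction in which to cancel an odd moment of the residuals. Over the reals this cancellation is always possible, which explains why the exponent $4d+2$ holds for every design. The limit law for $d=1$ is bimodal, and its density vanishes at zero.\\

\noindent\textsc{Proof of Theorem \ref{main1}.} i) By Section \ref{expansions}, expansion (\ref{expansion}) holds with $\Gamma(\vartheta)=\vartheta-\vartheta_*$ and $B=\dot H$. Apply Lemma \ref{tech} iii).

ii) Let $\mathbb E$ be the Banach space of odd measurable functions $A$ with $\|A\|_{\mathbb E}=\|A/L\|_\infty<\infty$. The function $L$ is integrable, because $L\leq L^2/\ell$. Hence $TA=\int_{-\infty}^{\,\cdot}A$ defines a bounded map from $\mathbb E$ to $L_2(Q)$. It is injective since $q>0$.

By (A), formula (\ref{ftheta}) defines a holomorphic function of $\vartheta$ in a complex neighborhood of $\vartheta_*$ independent of $y$, where it is bounded by $CL(y)$. Cauchy's estimates show that $\vartheta\mapsto H'_\vartheta$ is the sum of a power series converging in $\mathbb E$. Lemma \ref{noether} of the appendix then gives, near $\vartheta_*$,
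\begin{equation}\label{strong}
\|H_\vartheta'\|_{\mathbb E}\leq C\|H_\vartheta\|_Q.
\end{equation}
This implies (\ref{norms}).

The last inequality in (A) shows that $P_{1,\vartheta}\geq P_1/2$ near $\vartheta_*$, and hence that $f_\vartheta\geq\ell/2$. By (\ref{strong}),
$$h^2(f_\vartheta,\check f_\vartheta)=\frac12\int\frac{(H_\vartheta')^2}{(f_\vartheta^{1/2}+\check f_\vartheta^{1/2})^2}\leq\frac14\|H_\vartheta'\|_{\mathbb E}^2\int\frac{L^2}{\ell}\leq CD(\vartheta).$$
Lemma \ref{sym} now gives the upper bound in (\ref{equiv}). The lower bound is inequality (\ref{tv}) of the appendix.

Let $\mathcal U\subset\Theta$ be a small closed cube centered at $\vartheta_*$, and define
$$\omega(s)=\max\{|t(\vartheta)-t(\vartheta_*)|:\ \vartheta\in\mathcal U,\ D(\vartheta)\leq s^2\}.$$
The function $D$ is analytic in a neighborhood of $\mathcal U$, so $\omega$ is globally subanalytic. As $s\downarrow0$, such a function either vanishes identically or is equivalent to a constant times a rational power of $s$ \cite{vdD86}. Here $\omega(s)\to0$ by (C), and $\omega(s)\geq cs$ for small $s$ because $D(\vartheta)\leq C|\vartheta-\vartheta_*|^2$. Thus $\omega(s)\sim cs^{1/\rho}$ for a rational $\rho\geq1$.

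On $\Theta\setminus\mathcal U$ the contrast is bounded away from zero. By Lemma \ref{tech} i), both $t(\hat\vartheta_n)$ and $t(\vartheta)$ are therefore within $O_P(n^{-1/(2\rho)})$ of $t(\vartheta_*)$, uniformly over $\B_n$. For the lower rate, take $\vartheta$ attaining $\omega(cn^{-1/2})$. If $c$ is small, (\ref{equiv}) provides $P\in\M(\vartheta)$ with $nh^2(P,P_*)\leq1/8$, and the two-point argument applies. \hfill$\square$\\

\noindent\textsc{Proof of Theorem \ref{main2}.} i) Since $r\leq r(\xi)$, there is a unit vector $u$ with $\mu_j(u)=0$ for all odd $j<r$. For small $s>0$ put
$$\vartheta_s=(p_*,\ \alpha_*-su^TE\xi,\ \beta_*+su),\qquad W=su^T(\xi-E\xi).$$
Then $P_{1,\vartheta_s}=P_1$. The functions $f_{\vartheta_s}$ and $\check f_{\vartheta_s}$ are the pdfs of $e\mp W+(\zeta-su^T\eta)$, and adding an independent variable does not increase $h$. Identifying variables with their laws, we obtain from Lemma \ref{sym} a law $P_s\in\M(\vartheta_s)$ with
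\begin{equation}\label{reduction}
h(P_s,P_*)\leq h(e-W,e+W).
\end{equation}

Let $W'=W\un_{|W|\leq\tau}$. We have $h^2(e\pm W,e\pm W')\leq P(|W|>\tau)\leq Cs^{2r}$. For odd $j<r$ we have $EW^j=0$, and so $|EW'^j|\leq\tau^{j-2r}EW^{2r}\leq Cs^{2r}$. Taylor's formula with a remainder of order $r$ gives
$$|E\varphi(y+W')-E\varphi(y-W')|\leq Cs^r\varphi_+(y).$$
Both expectations are at least $\varphi_-(y)$. Hence $h^2(e-W',e+W')\leq Cs^{2r}$, and the triangle inequality yields $h^2(P_s,P_*)\leq Cs^{2r}$. It remains to take $s=cn^{-1/(2r)}$ in the two-point argument. The last assertion follows from Lemma \ref{borsuk} i).

ii) Put $\delta=\beta-\beta_*$ and $a=(\theta-\theta_*)\odot E\xi$. We show in Section \ref{expansions} that (\ref{expansion}) holds with
\begin{equation}\label{Gamma}
\begin{array}{rcl}
\Gamma(\vartheta)&=&(p-p_*,\ a,\ \mu_3(\delta),\dots,\mu_r(\delta)),\\[1mm]
B&=&(S_{\theta_*}/p_*,\ 2f,\ 2f''/3!,\dots,2f^{(r-1)}/r!).
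\end{array}
\end{equation}
The functions $f,f'',\dots,f^{(r-1)}$ are linearly independent, since $\bar f$ does not vanish near zero. By (\ref{indep}), so are the coordinates of $B$. Lemma \ref{borsuk} iii) and Lemma \ref{tech} ii) give
$$|p-p_*|+|a|+|\delta|^r\leq CD(\vartheta)^{1/2}$$
near $\vartheta_*$. The upper bounds follow from (C) and Lemma \ref{tech} i).

iii) By Lemma \ref{borsuk} iii) and iv), the map $\Gamma$ satisfies the assumption of Lemma \ref{tech} iii), which gives the Gaussian limit. The remaining assertions follow from $|\mu_{2d+1}(\delta)|\leq C|\delta|^{2d+1}$ and, for $d=1$, from $\mu_3(\delta)=\mu_3(1)\delta^3$. \hfill$\square$\\

\noindent{\it Remark.} Confidence sets can be built without knowing the rate. Let $H^0_{n,\vartheta}$ be the version of $H_{n,\vartheta}$ with $\hat F_{n,\theta}$ in place of $\tilde F_{n,\theta}$, and put
$$\mathcal C_n=\{\vartheta\in\Theta:\ p\,\|H^0_{n,\vartheta}\|_\infty\leq6n^{-1/2}\}.$$
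An empirical cdf is at uniform distance more than $s$ from its mean with probability at most $2\exp(-2ns^2)$ \cite{M90}. The same holds for $\hat J_{n,\theta}$, which is an empirical cdf convolved with $f_0$. Hence $P(\vartheta\in\mathcal C_n)\geq1-4\exp(-9/2)>0.95$ for every $n$, every $\vartheta\in\Theta$ and every $P\in\M(\vartheta)$, with no regularity assumption. By (\ref{unif}) below, $\sup_{\mathcal C_n}D=O_P(1/n)$. Under Theorem \ref{main1} ii) or Theorem \ref{main2} ii), the corresponding projection of $\mathcal C_n$ therefore shrinks at the local minimax rate.

\section{Examples}

\subsection{Independent Gaussian errors}

Let $f$ and $f_0$ be centered Gaussian pdfs with variances $m\neq m_0$. Let $X$ be bounded and independent of $\v$, with $r(X)<\infty$, and let $\beta_*\neq0$. We check (C) and (\ref{indep}).

The Fourier transform of the equation $H_\vartheta'=0$ is
\begin{equation}\label{fourier}
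p_*e^{-mt^2/2}E\sin(t(\theta-\theta_*)\odot X)=(p_*-p)e^{-m_0t^2/2}E\sin(t\,\theta\odot X).
\end{equation}
Both expectations are entire functions of exponential type. By Hadamard's factorization theorem, $e^{(m_0-m)t^2/2}$ is not a quotient of two such functions. So both sides vanish. Then $(\theta-\theta_*)\odot X$ is symmetric about zero, which forces $\theta=\theta_*$ because $r(X)<\infty$. For the same reason $\theta_*\odot X$ is not symmetric, and so $p=p_*$. Thus (C) holds for every $\Theta$.

If (\ref{indep}) failed, $E\sin(t\,\theta_*\odot X)$ would be a polynomial times $e^{(m_0-m)t^2/2}$. It would then vanish identically, which we have just excluded. Theorem \ref{main2} therefore applies with $r=r(X)$.\\

\noindent{\it A counterexample.} Take $d=1$, $m=1$, $m_0=2$ and $\vartheta_*=(0.7,2,1)$, and let $X$ have pdf $2x$ on $[0,1]$. Its third central moment is $-1/135$, so $r(X)=3$. Take a Gaussian kernel, $b_n=n^{-1/3}$, and any parameter space allowed in \cite{V11}.

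The regularity and kernel conditions of \cite{V11} hold, the errors being Gaussian and the design bounded. Its condition (C) i) holds because $X>0$. Its condition (C) ii) says that (\ref{fourier}) has no solution with $p\neq p_*$, which we have proved. Its condition (C) iii) holds because $m<m_0$ and $\theta_*\odot X>0$. Yet $n^{1/6}(\hat\beta_n-\beta_*)$ has a continuous limit law. Hence $n^{1/4-\gamma}|\hat\beta_n-\beta_*|\to\infty$ in probability for $\gamma<1/12$, in contradiction with Theorem 3.1 i) of \cite{V11}.\\

\noindent{\it Symmetric designs.} Suppose that $\v$ is independent of $X$ and that $u^TX$ is symmetric about its mean for some $u\neq0$. Then $P_*\in\M(p_*,\alpha_*-su^TEX,\beta_*+su)$ for all $s$, and the contrast vanishes on a whole line. This happens for every Gaussian design, and for every design with two independent, identically distributed coordinates.

\subsection{Role of the dependence}

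Keep $X$ bounded, with $r(X)=2d+1$ and $\beta_*\neq0$. Let $f_0$ be centered Gaussian and let $f$ be the Student pdf with $\nu$ degrees of freedom. For small $\lambda$ put
$$f(y|x)=f(y)\Big\{1+\lambda\sum_{j=1}^d(x_j-EX_j)\big(\cos jy+\sin jy-\bar f(j)\big)\Big\}.$$
The marginal pdf of $\v$ is $f$ for every $\lambda$. Condition (A) holds, with $\ell$ and $L$ proportional to $(1+|y|)^{-\nu-1}$. The last block of $\dot H$ is
$$2f(y)\big\{EX+\lambda\,\mathrm{Cov}(X)\,(\cos jy-\bar f(j))_{1\leq j\leq d}\big\},$$
and $\mathrm{Cov}(X)$ is nonsingular since $r(X)<\infty$. The function $S_{\theta_*}$ is nonzero and has Gaussian tails. Comparing tails shows that the coordinates of $\dot H$ are linearly independent for $\lambda\neq0$, and that (\ref{indep}) holds for $\lambda=0$. In both cases (\ref{expansion}) implies (C) when $\Theta$ is a small enough neighborhood of $\vartheta_*$.

The local minimax rate for the slope is thus $n^{-1/2}$ for $\lambda\neq0$, and $n^{-1/(4d+2)}$ for $\lambda=0$. The laws of $X$ and of $\v$ are the same in the two cases.

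\subsection{Role of the dimension}

The lower bound has an explicit finite-sample form. Assume (L$_{2d+1}$), with $e$ standard Gaussian and $|\xi-E\xi|\leq1$. In (\ref{reduction}), which is valid for all $s>0$, we have $|W|\leq s$ and $EW^j=0$ for odd $j\leq2d-1$. By Jensen's inequality, the pdfs of $e\pm W$ are at least $\varphi\exp(-s^2/2)$. The usual Hermite expansion of a Gaussian mixture (see for instance \cite{WY20}) gives
$$\int\frac{\{E\varphi(y+W)-E\varphi(y-W)\}^2}{\varphi(y)}dy=4\sum_{j\ \mathrm{odd}}\frac{(EW^j)^2}{j!}\leq\frac{4\exp(s^2)\,s^{4d+2}}{(2d+1)!}.$$
Therefore, for every such design,
$$h^2(P_s,P_*)\leq\frac{\exp(3s^2/2)\,s^{4d+2}}{2\,(2d+1)!}.$$
Take $d=10$ and $s=1$. With at most $10^{18}$ observations, every estimator misses the slope by at least $1/2$, with probability at least $1/4$, under one of these two laws.

\section{Appendix}

\subsection{\it Equivalence of norms along an analytic family}

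\begin{lem}\label{noether}
Let $T:\mathbb E\to\mathbb F$ be a bounded injective linear map between real Banach spaces. Let $A$ be an $\mathbb E$-valued function given by a convergent power series near $0\in\R^k$. Then $\|A(v)\|_{\mathbb E}\leq C\|TA(v)\|_{\mathbb F}$ for all small $v$.
\end{lem}

\noindent\textsc{Proof.} The ring of germs of real analytic functions at $0$ is local and Noetherian. Let $\mathfrak m$ be its maximal ideal, and let $I$ be the ideal generated by the germs $\lambda(TA)$, $\lambda\in\mathbb F^*$.

Fix $\mu\in\mathbb E^*$ and $N\geq1$. The Taylor coefficients of $A$ of degree less than $N$ span a finite-dimensional space, on which $T$ is injective. By the Hahn--Banach theorem there is $\lambda\in\mathbb F^*$ with $\lambda\circ T=\mu$ on this space. Then $\mu(A)-\lambda(TA)\in\mathfrak m^N$. Krull's intersection theorem states that $\bigcap_N(I+\mathfrak m^N)=I$, so $\mu(A)\in I$.

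Thus $\mu(A)$ is a finite combination of germs $\lambda_j(TA)$ with analytic coefficients. It follows that the sets
$$\mathcal K_N=\{\mu\in\mathbb E^*:\ |\mu(A(v))|\leq N\|TA(v)\|_{\mathbb F}\ \mbox{ for all }|v|\leq1/N\},$$
with $N$ large, cover $\mathbb E^*$. They are closed, convex and symmetric. By Baire's theorem one of them contains a ball centered at $0$. Taking the supremum over this ball proves the lemma. \hfill$\square$

\subsection{\it Expansions of $H_\vartheta$}\label{expansions}

Translation is continuous in $L_1$. By dominated convergence, $\theta\mapsto S_\theta$ and $\vartheta\mapsto H_\vartheta$ are therefore continuous in $\mathbb V$. In particular, the second term of (\ref{ftheta}) contributes $(p-p_*)S_{\theta_*}/p_*+o(|p-p_*|)$ to $H_\vartheta$.\\

\noindent{\it First order.} By (R), the $L_1$ norm of $f(\cdot+s|x)-f(\cdot|x)-sf'(\cdot|x)$ is $o(|s|)$ for each $x$, and is at most $C|s|$. Put $s=(\theta-\theta_*)\odot x$ and integrate with respect to $P_X$. Dominated convergence gives
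$$\|H_\vartheta-(\vartheta-\vartheta_*)^T\dot H\|_V=o(|\vartheta-\vartheta_*|).$$

\noindent{\it Higher order, under (L$_r$) with $r=r(\xi)$.} Let $W=a+\delta^T(\xi-E\xi)$, and let $g_\delta$ be the even pdf of $e+\zeta-\delta^T\eta$. Under $P_1$ the residual is $(e+\zeta-\delta^T\eta)-W$, a difference of independent variables. So
$$H_\vartheta'=\frac{p_*}{p}E\{g_\delta(\cdot+W)-g_\delta(\cdot-W)\}+\frac{p-p_*}{p}S_\theta'.$$
For $j\leq r+1$ we have $\|g_\delta^{(j)}\|_{L_1}\leq\|\varphi^{(j)}\|_{L_1}$, and $g_\delta^{(j)}\to f^{(j)}$ in $L_1$ as $\delta\to0$. Taylor's formula in $L_1$ gives
$$E\{g_\delta(\cdot+W)-g_\delta(\cdot-W)\}=2\sum_{j\leq r,\ j\ \mathrm{odd}}\frac{EW^j}{j!}\,g_\delta^{(j)}+O(E|W|^{r+1}).$$
Now $EW=a$, and the binomial formula gives $EW^j=\mu_j(\delta)+o(|a|)$ for $j\geq3$. By Lemma \ref{borsuk} iii),
$$E|W|^{r+1}\leq C(|a|^{r+1}+|\delta|^{r+1})=o(|\Gamma(\vartheta)|).$$
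This proves (\ref{expansion}) for the choice (\ref{Gamma}).

\subsection{\it Proof of Lemma \ref{tech}}\label{empirical}

\noindent{\it Empirical processes.} Consider the functions of $(x,z)$ given by $\un_{z-\theta\odot x\leq y}$ and by $F_0(y+\theta\odot x)$, indexed by $(\theta,y)$. Each class is a fixed monotone transform of a subset of a finite-dimensional vector space, so it is a bounded VC-subgraph class. Such a class is Donsker, and the expected supremum of its empirical process is bounded uniformly in $n$ and $P$ \cite[Section 2.6, Theorems 2.5.2 and 2.14.1]{VW96}.

By (R) and (K), smoothing $F_\theta$ changes it by at most $Cb_n^2=o(n^{-1/2})$. Replacing $P_*$ by a law in $\B_n$ changes $F_\theta$ and $J_\theta$ by at most the total variation distance, which is $O(n^{-1/2})$. Hence, with or without smoothing,
\begin{equation}\label{unif}
\Delta_n:=\sup_{\vartheta\in\Theta}\|H_{n,\vartheta}-H_\vartheta\|_\infty=O_P(n^{-1/2}),\quad\mbox{uniformly over }\B_n.
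\end{equation}

Put $\sigma_y(u)=\un_{u\leq y}+\un_{u\leq-y}-1$ and
$$m_y(x,z)=\frac1{p_*}\big\{\sigma_y(z-\theta_*\odot x)-(1-p_*)E\sigma_y(\v^{[0]}-\theta_*\odot x)\big\}.$$
Under $P_*$, the process $Z_n(y)=n^{-1/2}\sum_im_y(X_i,Y_i)$ is centered and $\|Z_n\|_\infty=O_P(1)$. By (R), both classes are uniformly continuous in $L_2(P_*)$ as functions of $(\theta,y)$. Asymptotic equicontinuity then gives, for every sequence $\tau_n\to0$,
\begin{equation}\label{equicont}
\sup_{|\vartheta-\vartheta_*|\leq\tau_n}\|\sqrt n(H_{n,\vartheta}-H_\vartheta)-Z_n\|_\infty=o_P(1).
\end{equation}
To handle the smoothing here, split the kernel integral at $|s|=b_n^{-1/2}$. The inner part involves shifts tending to zero, and the outer part is $O_P(1)$ times a kernel mass tending to zero.\\

\noindent{\it Proof of i).} By (C), continuity and compactness, (\ref{norms}) holds on all of $\Theta$. Let $k_n$ be the uniform distance between the cdfs of $Q_n$ and $Q$, which tends to zero almost surely. Integration by parts gives
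$$\big|\|H_\vartheta\|^2_{Q_n}-\|H_\vartheta\|^2_Q\big|\leq2k_n\|H_\vartheta\|_V^2\leq Ck_n\|H_\vartheta\|_Q^2.$$
With probability tending to one, we thus have $\|H_\vartheta\|_Q\leq2\|H_\vartheta\|_{Q_n}$ on $\Theta$. By (\ref{estim}),
$$\|H_{\hat\vartheta_n}\|_{Q_n}\leq D_n(\hat\vartheta_n)^{1/2}+\Delta_n\leq D_n(\vartheta_*)^{1/2}+\Delta_n\leq2\Delta_n.$$
The first assertion follows from (\ref{unif}).

Next, $H_\vartheta(y)$ is the $P_*$-expectation of a uniformly bounded function whose expectation vanishes under every $P\in\M(\vartheta)$. Since the total variation distance is at most $\sqrt2\,h$, we get
\begin{equation}\label{tv}
D(\vartheta)\leq Ch^2(P,P_*),\qquad\vartheta\in\Theta,\ P\in\M(\vartheta).
\end{equation}
This proves the second assertion.\\

\noindent{\it Proof of ii).} By linear independence, both $\|v^TB\|_V$ and $\|v^TB\|_Q$ are equivalent to $|v|$. By (\ref{expansion}), both norms of $H_\vartheta$ are therefore equivalent to $|\Gamma(\vartheta)|$ near $\vartheta_*$.\\

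\noindent{\it Proof of iii).} By i), ii) and (C), the estimator is consistent and $\hat v_n=\sqrt n\,\Gamma(\hat\vartheta_n)=O_P(1)$. The matrix $G_n=\int BB^TdQ_n$ converges to the positive definite matrix $G=\int BB^TdQ$. The function $v\mapsto\|Z_n+v^TB\|^2_{Q_n}$ is minimal at
$$v_n=-G_n^{-1}\int BZ_n\,dQ_n=O_P(1).$$
With probability tending to one, we can choose $\vartheta_n\to\vartheta_*$ such that $\sqrt n\,\Gamma(\vartheta_n)=v_n$. At both $\vartheta=\vartheta_n$ and $\vartheta=\hat\vartheta_n$, relations (\ref{expansion}) and (\ref{equicont}) give
$$nD_n(\vartheta)=\|Z_n+\sqrt n\,\Gamma(\vartheta)^TB\|^2_{Q_n}+o_P(1).$$
Since $D_n(\hat\vartheta_n)\leq D_n(\vartheta_n)$, it follows that $(\hat v_n-v_n)^TG_n(\hat v_n-v_n)=o_P(1)$. Conditionally on the data, Chebyshev's inequality gives $\int BZ_n\,d(Q_n-Q)=o_P(1)$. Hence
$$\sqrt n\,\Gamma(\hat\vartheta_n)=-\frac1{\sqrt n}\sum_{i=1}^nG^{-1}\int B(y)\,m_y(X_i,Y_i)\,dQ(y)+o_P(1).$$
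The summands are bounded and centered, so the central limit theorem applies.

It remains to show that their covariance is nonsingular. Suppose that $\int v^TB(y)m_y(X,Y)dQ(y)=0$ almost surely, and put $\psi(u)=\int v^TB(y)\sigma_y(u)dQ(y)$. Then $\psi(Y-\theta_*\odot X)$ is almost surely a function of $X$. The conditional pdf of $Y$ is positive because $f_0>0$, so $\psi$ is constant. Since $B$ is even, $\psi'(u)=-v^TB(u)\{q(u)+q(-u)\}$ almost everywhere. Thus $v^TB=0$, and $v=0$. \hfill$\square$

\end{document}
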